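\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Self-Organizing Flows in Doubling Metrics:\\
Tight Budgets of Attention, and Constant Budgets under Calibrated Expertise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a flow game, each user of a social network chooses whom to follow, within a budget of attention, in order to collect the subjects she cares about. Hegde, Massouli\'e and Viennot studied interest sets that are balls in a $\g$-doubling metric, under covering, sparsity and smoothness assumptions with parameters $r$ and $\delta$. Their users give priority to nearby subjects and accept news only from users who are at least as expert. They proved that selfish dynamics deliver every subject of interest if each user of radius $R$ has budget $\g\delta+\g^2\log(R/r)$.

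In the same model, we show that budget $O(\g\delta+\g^2+\g\log(R/r))$ suffices. All three terms are necessary in the worst case when $\g\ge5$, $\delta\ge2$ and $R\ge3r$. With the original budget and fixed $\g$, we also reduce the number of rounds of fair best response dynamics from $L$ to $O(L/\log L)$, where $L$ is the largest value of $\log(R/r)$. This is optimal for every large enough fixed $\g$.

We then remove the logarithm from the budget by a small change to the filter. For $0<\eps\le1/16$, we construct expertise scores that are within a factor $1+\eps$ of the true distances. When filtering uses these scores, and assumptions and utilities are unchanged, all selfish dynamics deliver every subject of interest with budget $\g\delta+2\g^2+\g(\log(1/\eps)+40)$, however large the interest sets are.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A user of a social network gets most of her news second hand. She follows a few contacts, who relay what interests them, and she relays in turn. Nobody designs the resulting network, and nobody can follow more than a limited number of sources. How much attention does each user need for selfish choices to bring everyone the news they want?

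Hegde, Massouli\'e and Viennot~\cite{HMV} introduced \emph{flow games} to study this question. With arbitrary interests, they showed that selfish dynamics may cycle and that equilibria may be very inefficient. Their main positive result for heterogeneous interests concerns users whose interest sets are balls in a $\g$-doubling metric. It assumes three further regularity conditions, with parameters $r$ and $\delta$, and two rules. Under \emph{expertise-filtering}, a user accepts a subject from another user only if the latter is at least as close to it. Under \emph{nearest-subject priority}, she cares first about the closest subject that she misses. Suppose that each user $u$, with radius of interest $R_u$, has budget at least
\begin{equation}
\label{eq:old}
\g\delta+\g^2\log(R_u/r).
\end{equation}
Then all selfish dynamics converge to a configuration where everyone receives her whole interest set, and fair best response dynamics do so within $\ceil{L}$ rounds, where $L=\max_u\log(R_u/r)$ \cite[Theorem~2]{HMV}.

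The budget~\eqref{eq:old} grows with the breadth of a user's interests. We determine when this growth is necessary and how it can be avoided.

\subsection{Our results}

All our upper bounds assume nearest-subject priority and the four geometric conditions of~\cite{HMV}, which are recalled in Section~\ref{sec:model}. They are collected in Theorem~\ref{th:main} and Corollary~\ref{cor:fast}.

We first keep the filtering rule as it is. The conclusions of~\cite[Theorem~2]{HMV} then hold with budget
\[
\g\delta+2\g^2+\g\log\frac{R_u}{4r},
\]
or $\g\delta+\g^2$ when $R_u\le4r$. This never exceeds~\eqref{eq:old}. The coefficient of the logarithm drops from $\g^2$ to $\g$, and it cannot drop below $\g-1$. Together with two more examples, this shows that the worst-case budget is $\Theta(\g\delta+\g^2+\g\log(R/r))$ for $\g\ge5$, $\delta\ge2$ and a common radius $R\ge3r$. In a normed space of fixed dimension, the logarithm is not needed.

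Our main result removes the logarithm in \emph{every} doubling metric, by adjusting how expertise is measured. For $0<\eps\le1/16$, we give each user an increasing function that inflates her distances by a factor at most $1+\eps$, and we let the filter compare the inflated distances. We call this a \emph{calibration}. It leaves utilities unchanged. It can alter a filtering decision only when the two users' distances to the subject are within a factor $1+\eps$. With our calibration, budget
\[
\g\delta+2\g^2+\g\bigl(\log(1/\eps)+40\bigr)
\]
is enough for all selfish dynamics to converge and deliver everything. This bound depends neither on the radii nor on the numbers of users and subjects. No calibration can bring the coefficient of $\log(1/\eps)$ below $\g-1$ in the worst case.

Finally, we improve the convergence time. With any of these budgets, fair dynamics converge in polynomially many rounds even if the moves are not best responses. With $\g^j$ spare connections per user, $j\ge2$, fair best response dynamics need at most $1+\ceil{L/(j-1)}$ rounds. In particular, under exactly the hypotheses of~\cite[Theorem~2]{HMV} and for fixed $\g$, they need $O(L/\log L)$ rounds. For the original filter and $\g\ge432$, we prove a matching lower bound, in which an adversary chooses the order of moves and breaks ties.

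\subsection{Related work}

The model comes from~\cite{HMV}. So do the ideas of covering an interest ball scale by scale, of examining a closest unsatisfied pair, and of proving convergence with a lexicographic potential. We know of no later improvement of~\cite[Theorem~2]{HMV}.

Read backwards, a path allowed by expertise-filtering is a greedy route towards the producer, with ties permitted. Games in which agents buy links to enable greedy routing were studied by Guly\'as et al.~\cite{Gulyas}, Berger et al.~\cite{Berger}, and Lenzner and Machaira~\cite{LM}. The last paper is the closest to ours. For directed links, it proves that all equilibria are optimal, and it bounds degrees in Euclidean space by the kissing number. Our \emph{guides} are the analogue of its greedy routing sets. Its agents minimize the number of links they buy. They have no hard budgets, interest radii or separate producers. Our bound for normed spaces adapts the cone construction of Yao~\cite{Yao}, which is also used in~\cite{LM}.

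A logarithm of the aspect ratio also appears in graph-based nearest neighbor search~\cite{IX}. Lu and Tao~\cite{LT} proved that it is unavoidable in the size of greedy search graphs for doubling metrics, and that it can be avoided in Euclidean space. Their hard instance relies on ties being forbidden, so we use different examples. Giliberti et al.~\cite{GHSV} give graph-based search structures whose size and query time do not depend on the aspect ratio. These works concern a centralized search rather than selfish rewiring.

Our calibration uses net-trees~\cite{HM}. It also uses a standard device from bounded-degree spanners, which is to spread the nodes of a hierarchy over distinct representatives~\cite{ADMSS,CGMZ,GR}. Changing distances to make greedy routing succeed is the idea behind greedy embeddings~\cite{PR}. What we add is a way to turn such a hierarchy into one increasing score function per user. Monotonicity is what makes the filter compatible with the users' own preferences.

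\subsection{Organization of the paper}

Section~\ref{sec:model} presents the model. Section~\ref{sec:upper} constructs small sets of contacts, first for the original filter and then for the calibrated one, and deduces the main theorem. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conc} lists some remaining questions.

\section{Model}
\label{sec:model}

There is a set $V$ of $n$ users and a set $P$ of $p$ subjects. Each subject is identified with its producer. User $u$ has a center $s_u$, a radius $R_u$ and a budget $\Delta_u$. A metric $d$ is given on $P'=P\cup\{s_u:u\in V\}$, and $B(z,\rho)$ denotes a closed ball of $P'$. The interest set of $u$ is $S_u=B(s_u,R_u)\cap P$. Logarithms are in base 2.

For integers $\g\ge2$ and $\delta\ge1$ and a real $r>0$, we call the game \emph{regular} if it satisfies the four conditions of~\cite{HMV}.
\begin{enumerate}
\item Doubling: every ball of radius $\rho$ is covered by $\g$ balls of radius $\rho/2$.
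\item Covering: every subject is within distance $r$ of the center of some user.
\item Sparsity: every ball of radius $r$ has at most $\delta$ points.
\item Smoothness: if $d(s_u,s_v)<3R_u/2+r$, then $R_v\ge R_u/2+r$ and $R_u\ge R_v/2+r$.
\end{enumerate}
Taking $v=u$ in the last condition gives $R_u\ge2r$. \emph{In all proofs we rescale so that $r=1$.}

For $0\le\eps\le1/16$, an \emph{$\eps$-calibration} is a family of strictly increasing functions $\varphi_u:[0,\infty)\to[0,\infty)$, one per user, with
\[
x\le\varphi_u(x)\le(1+\eps)x .
\]
The \emph{score} of $u$ on subject $s$ is $e_u(s)=\varphi_u(d(s_u,s))$. A lower score means more expertise.

A strategy of $u$ is a set of at most $\Delta_u$ users and producers that she follows. Following $v$ creates the link $(v,u)$. A \emph{configuration} $F$ consists of one strategy per user. User $u$ \emph{receives} $s$ if there is a directed path $s,u_1,\dots,u_k=u$ such that
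\[
s\in S_{u_i}\quad\text{and}\quad e_{u_i}(s)\le e_{u_{i+1}}(s)\qquad(1\le i<k).
\]
A walk with this property can be shortened to a path with this property. The case $\eps=0$ is the expertise-filtering of~\cite{HMV}. We call it \emph{exact filtering}.

Utilities always follow nearest-subject priority in the true metric. That is, $u$ maximizes the distance $\rho_u(F)$ from $s_u$ to the nearest subject of $S_u$ that she does not receive, with $\rho_u(F)=\infty$ if there is none. A configuration is \emph{complete} if every user receives her whole interest set. Complete configurations are equilibria and are optimal for every user.

A change of strategy by $u$ is a \emph{selfish move} if it increases $\rho_u$. It is a \emph{best response} if it also maximizes $\rho_u$. A configuration with no selfish move is an \emph{equilibrium}. A \emph{round} is a finite stretch of selfish moves during which each user, at some moment, either moves or has no selfish move. Dynamics are \emph{fair} if they decompose into rounds. We put $L=\max_u\log(R_u/r)$.

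\section{Structured interest sets}
\label{sec:upper}

We say that a node $v$ \emph{serves} a subject $s\in S_u$ for $u$ if $v$ is the producer $s$, or if $v$ is a user with $s\in S_v$ and $e_v(s)<e_u(s)$. A \emph{guide} of $u$ is a set of nodes that together serve all subjects of $S_u$. This notion does not depend on the configuration. If everyone follows a guide, the configuration is complete, by induction on the score. We first construct small guides, and then show that selfish users who can afford them reach a complete configuration.

\subsection{Sufficient conditions for optimal utility}

\begin{proposition}
\label{prop:exact}
Consider a regular game with exact filtering.
\begin{enumerate}
\item[(a)] Each user $u$ has a guide of size at most $\g\delta+\g^2$ if $R_u\le4r$, and at most $\g\delta+2\g^2+\g\log(R_u/4r)$ otherwise.
\item[(b)] If $d$ is induced by a norm on $\mathbb{R}^D$, each user has a guide of size at most $\g\delta+\g^2+9^D$.
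\end{enumerate}
\end{proposition}

We start with two lemmas, which hold in a regular game with any $\eps$-calibration.

\begin{lemma}
\label{lem:cover}
For each user $u$, real $a>0$ and integer $j\ge1$, there is a set $C_u(a,j)$ of at most $\g^j$ users such that every subject in $B(s_u,a)$ is within distance $2^{-j}a+1$ of the center of one of them.
\end{lemma}

\begin{proof}
Apply the doubling condition $j$ times. The center of each resulting ball lies in $P'$, so it is within distance 1 of the center of a user.
\end{proof}

Let $N_u^0=(P\cap B(s_u,2))\cup C_u(R_u,2)$. By doubling and sparsity, $|P\cap B(s_u,2)|\le\g\delta$, so $|N_u^0|\le\g\delta+\g^2$. Call $s\in S_u$ \emph{intermediate} for $u$ if
\[
2<d(s_u,s)\le(1+\eps)(R_u/4+1).
\]

\begin{lemma}
\label{lem:base}
Let $s\in S_u$ and let $v$ be a user.
\begin{enumerate}
\item[(i)] If $d(s_v,s)<R_u/2+1$, then $s\in S_v$.
\item[(ii)] If $s$ is not intermediate, then a member of $N_u^0$ serves it.
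\item[(iii)] If $s$ is intermediate and $e_v(s)<e_u(s)$, then $v$ serves it.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we have $d(s_u,s_v)<3R_u/2+1$, so smoothness gives $R_v\ge R_u/2+1$.

For (ii), subjects within distance 2 are served by their producers. For a subject beyond $(1+\eps)(R_u/4+1)$, take $v\in C_u(R_u,2)$ with $d(s_v,s)\le R_u/4+1$. Then $e_v(s)<d(s_u,s)\le e_u(s)$, and $s\in S_v$ by (i).

In (iii), $d(s_v,s)<e_u(s)\le(17/16)^2(R_u/4+1)\le R_u/2+1$, since $R_u\ge2$. Apply (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
(a) Put $b_1=2$ and $b_t=2+2^{t-1}$ for $t\ge2$. Let $C^2=C_u(4,2)$ and $C^t=C_u(b_t,1)$ for $t\ge3$. For every $t\ge2$, each subject of $B(s_u,b_t)$ is within distance $b_{t-1}$ of the center of a member of $C^t$. Let $t_u$ be the least $t\ge1$ with $b_t\ge R_u/4+1$, and let
\[
N_u=N_u^0\cup\bigcup_{2\le t\le t_u}C^t .
\]
An intermediate subject has its distance from $s_u$ in $(b_{t-1},b_t]$ for some $2\le t\le t_u$, and a member of $C^t$ serves it by Lemma~\ref{lem:base}(iii). Hence $N_u$ is a guide.

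If $R_u\le4$, then $t_u=1$ and $N_u=N_u^0$. Otherwise $t_u\ge2$, and we claim that $t_u<\log R_u$. This is clear if $t_u=2$. If $t_u\ge3$, it follows from $2+2^{t_u-2}<R_u/4+1$. Thus $|N_u|\le\g\delta+2\g^2+\g(t_u-2)$ is within the stated bound.

(b) Place the origin at $s_u$. By a volume argument, a maximal $1/4$-separated subset of the unit sphere has at most $9^D$ points. So the sphere splits into at most $9^D$ parts of diameter at most $1/2$. Group the intermediate subjects $s$ by the part containing $s/\|s\|$. In each nonempty group, take a subject $t$ of least norm, and add to $N_u^0$ a user $v$ with $\|s_v-t\|\le1$. For $s$ in that group,
\[
\|s-s_v\|\le(\|s\|-\|t\|)+\|t\|/2+1<\|s\|,
\]
because $\|t\|>2$. Lemma~\ref{lem:base} shows that we have a guide.
\end{proof}

We record one more property of the guide $N_u$ of part (a). For every $t\ge2$:
\begin{itemize}
\item[$(*)$] If $s\in S_u$, and if $d(s_u,s)\le b_t$ or $t>t_u$, then $N_u$ contains the producer $s$ or a user $v$ who serves $s$ and has $d(s_v,s)\le b_{t-1}$.
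\end{itemize}
To see this, suppose that $d(s_u,s)\in(b_{h-1},b_h]$ with $h\ge2$. If $h\le t_u$, then $h\le t$, and we use $C^h$. The user it provides is within $b_{h-1}<R_u/4+1$ of $s$, so she is interested in $s$. If $h>t_u$, then $t>t_u$, and $C_u(R_u,2)$ provides a serving user within $R_u/4+1\le b_{t_u}\le b_{t-1}$ of $s$.

\subsection{Calibrated expertise}
\label{sec:calib}

The guide $N_u$ pays $\g$ connections at every scale. Yet users who are close together see a distant subject at nearly the same distance. One of them could handle that scale for all, provided the filter lets the news travel from her to the others. We now distribute the scales among the users and adjust the scores to make this possible.

\begin{proposition}
\label{prop:calib}
For every regular game and $0<\eps\le1/16$, there is an $\eps$-calibration for which each user has a guide of size at most
\[
\g\delta+2\g^2+\g\bigl(\log(1/\eps)+40\bigr).
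\]
The calibration depends only on $\eps$, $r$ and the distances between the users' centers.
\end{proposition}

Let $X=\{s_u:u\in V\}$, and call its elements \emph{sites}. Several users may share a site. If $|X|=1$, then $N_u^0$ is a guide with $\varphi_u(x)=x$, so assume $|X|\ge2$. We need two lemmas. The first is a form of the net-tree construction.

\begin{lemma}
\label{lem:tree}
There is a family $\cA$ of subsets of $X$, called clusters, with weights $\sigma(A)>0$, such that $X\in\cA$ and the following hold.
\begin{enumerate}
\item[(i)] Any two clusters are nested or disjoint. Moreover $\diam A\le\frac83\sigma(A)$, and $A\subsetneq A'$ implies $\sigma(A')\ge4\sigma(A)$.
\item[(ii)] For distinct sites $y,y'$, some cluster $A\ni y$ satisfies $\frac1{96}\sigma(A)<d(y,y')\le\frac83\sigma(A)$.
\item[(iii)] There is an injective map $w:\cA\to X$ with $w(A)\in A$ for all $A$.
\end{enumerate}
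\end{lemma}

\begin{proof}
For integers $l$ such that $4^l$ is less than all distances between distinct sites, let $X_l=X$ and let $\pi_l$ be the identity. Inductively, let $X_{l+1}$ be a maximal subset of $X_l$ with pairwise distances greater than $4^{l+1}$. Let $\pi_{l+1}(y)$ be the point of $X_{l+1}$ nearest to $\pi_l(y)$, with ties broken by a fixed order. Then $\pi_l$ fixes $X_l$, and $d(y,\pi_l(y))\le\frac43 4^l$. The fibers of $\pi_l$ form partitions of $X$ that get coarser as $l$ grows. The clusters are the fibers with at least two points. We set $\sigma(A)=4^l$ for the first $l$ at which $A$ is a fiber. This gives (i).

For (ii), let $\tau=d(y,y')$ and choose $l$ with $\frac83 4^l<\tau\le\frac{32}3 4^l$. Let $Y_h$ be the fiber of $\pi_h$ containing $y$. Then $y'\notin Y_l$. Suppose that $Y_{l+4}=Y_l$. The point $z=\pi_{l+4}(y)$ then lies in $Y_l\cap X_l$, so $z=\pi_l(y)$. Therefore
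\[
d(\pi_{l+3}(y'),z)\le\tfrac43 4^{l+3}+\tfrac{32}3 4^l+\tfrac43 4^l<\tfrac12 4^{l+4}.
\]
All other points of $X_{l+4}$ are more than $4^{l+4}$ away from $z$. Hence $\pi_{l+4}(y')=z$ and $y'\in Y_l$, a contradiction. So $A=Y_{l+4}$ is a cluster with $4^{l+1}\le\sigma(A)\le4^{l+4}$, which gives (ii).

For (iii), a nested-or-disjoint family of subsets of $A$, each of size at least two, has at most $|A|-1$ members. So if we process the clusters by increasing size, each still contains an unused site when its turn comes.
\end{proof}

\paragraph{Scales.}
Let $\beta=2/(1+\eps)\in[32/17,2)$ and $a_i=5/2+\beta^i$ for $i\in\mathbb{Z}$. We say that $x$ has \emph{scale} $i$ if $a_{i-1}<x\le a_i$. Direct computation gives
\begin{equation}
\label{eq:rings}
(1+\eps)(a_i/2+1)\le a_{i-1},\qquad(1+\eps)(a_0/4+1)\le2 .
\end{equation}
If $x>a_0=7/2$ has scale $i$, then $i\ge1$ and $2x/7<\beta^i<2x$.

For a cluster $A$, define
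\[
W(A)=\{i\in\mathbb{Z}:2^{-9}\sigma(A)<\beta^i<2^3\sigma(A)\},\qquad
Q(A)=\bigcup_{A'\supseteq A}W(A').
\]
Since $\beta^{14}>2^{12}$, we have $|W(A)|\le14$. For a site $y$, let $A_1\subsetneq\dots\subsetneq A_m=X$ be the clusters containing $y$, and put $Q_y=Q(A_1)$. These sets have two properties.
\begin{itemize}
\item[(Q1)] If a subject $s$ is at distance $x>7/2$ from $y$, then the scale of $x$ belongs to $Q_y$.
\item[(Q2)] For $q<m$, the set $Q(A_{q+1})$ is obtained from $Q(A_q)$ by deleting an initial segment of at most 14 elements.
\end{itemize}
For (Q1), take a site $y'$ within distance 1 of $s$, so that $5x/7<d(y,y')<9x/7$. Lemma~\ref{lem:tree}(ii) gives a cluster $A\ni y$ with $7\sigma(A)/864<x<4\sigma(A)$. The scale $i$ of $x$ then satisfies $\sigma(A)/432<\beta^i<8\sigma(A)$, so $i\in W(A)$.

For (Q2), a deleted element $i$ lies in $W(A_q)\setminus W(A_{q+1})$. Since $\beta^i<8\sigma(A_{q+1})$, this forces $\beta^i\le2^{-9}\sigma(A_{q+1})$. So $i$ is smaller than every element of $Q(A_{q+1})$.

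\paragraph{Delegation.}
Let $k$ be the least integer with $\beta^k\ge2^{15}/\eps$. We have $1/\log\beta\le1+2\eps$ and $2\eps(15+\log(1/\eps))<3$, so $k\le\log(1/\eps)+19$.

Rank the elements of each set $Q$ in increasing order, starting from 1. The set $I_y$ of \emph{duties} of a site $y$ consists of
\begin{itemize}
\item the elements of $Q_y$ of rank at most $k$, and
\item if $y=w(A)$, the elements of $Q(A)$ of ranks $k+1,\dots,k+14$.
\end{itemize}
Let $I_y^+$ be the set of $i\in Q_y$ that differ by at most 1 from some duty of $y$. Recall that $w$ is injective. By (Q2), $I_y$ is the union of an initial segment of $Q_y$ and one run of at most 14 consecutive elements of $Q_y$. Hence
\begin{equation}
\label{eq:duties}
|I_y^+|\le(k+1)+16\le\log(1/\eps)+36 .
\end{equation}

Define a directed graph $H$ on $X$ as follows. Each site $y$ has an arc to $w(A)$, where $A$ is the smallest cluster containing $y$. For each cluster $A\ne X$, the site $w(A)$ has an arc to $w(A')$, where $A'$ is the smallest cluster strictly containing $A$. Loops are discarded. Every site has out-degree at most 2. Give each arc its length in $d$, and let $d_H(y,z)\in[0,\infty]$ be the directed shortest path distance.

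\begin{lemma}
\label{lem:deleg}
For every site $y$ and every $i\in Q_y$, there is a site $z$ with $i\in I_z$ and $d_H(y,z)\le\eps\beta^i/16$.
\end{lemma}

\begin{proof}
If $i$ has rank at most $k$ in $Q_y$, take $z=y$. Otherwise, let $q$ be the last index such that $i$ belongs to $Q(A_q)$ and has rank greater than $k$ there. By (Q2) and $|Q(A_m)|\le14$, this rank is at most $k+14$. So $i$ is a duty of $z=w(A_q)$.

At least $k$ elements of $Q(A_q)$ are smaller than $i$, so $\beta^{i-k}>2^{-9}\sigma(A_q)$. The walk $y,w(A_1),\dots,w(A_q)$ follows arcs of $H$ once repetitions are dropped, and its $t$-th step stays inside $A_t$. By Lemma~\ref{lem:tree}(i), its length is at most
\[
\tfrac83\sum_{t\le q}\sigma(A_t)<4\sigma(A_q)<2^{11}\beta^{i-k}\le\eps\beta^i/16 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:calib}]
For a site $z$, let $J_z=\{0\}\cup\bigcup_{i\in I_z}[a_{i-1},a_i]$. For $x\ge0$, define
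\begin{equation}
\label{eq:mu}
\mu_y(x)=\min_{z\in X}\bigl(2d_H(y,z)+\eps\dist(x,J_z)\bigr),\qquad
\varphi_u(x)=x+\mu_{s_u}(x).
\end{equation}
Taking $z=y$ shows that $0\le\mu_y(x)\le\eps x$. Also, $\mu_y$ is a minimum of $\eps$-Lipschitz functions, so it is $\eps$-Lipschitz and $\varphi_u$ is strictly increasing. Thus~\eqref{eq:mu} defines an $\eps$-calibration.

Fix a user $u$ and put $y=s_u$. Her guide consists of $N_u^0$, the set $C_u(a_0,2)$, the sets $C_u(a_i,1)$ for $i\in I_y^+$ with $i\ge1$, and one user at each out-neighbor of $y$ in $H$. By~\eqref{eq:duties}, its size is at most
\[
\g\delta+2\g^2+\g\bigl(\log(1/\eps)+36\bigr)+2,
\]
which is within the stated bound.

By Lemma~\ref{lem:base}, it remains to find, for each subject $s$ with $x=d(y,s)>2$, a user $v$ in this set with $e_v(s)<e_u(s)$. If $x\le a_0$, then by~\eqref{eq:rings} some $v\in C_u(a_0,2)$ has $e_v(s)\le2<x$. So assume that $x>a_0$, and let $i$ be its scale. By (Q1), $i\in Q_y$. By Lemma~\ref{lem:deleg}, $\mu_y(x)\le\eps\beta^i/8$. Let $z$ attain the minimum defining $\mu_y(x)$.

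\emph{Case 1: $z=y$.} Then $\dist(x,J_y)\le\beta^i/8$. We have $x>\beta^i/2$, so the point of $J_y$ nearest to $x$ is not 0. The intervals of scales $i-1$ and $i+1$ both have length at least $\beta^{i-2}(\beta-1)>\beta^i/5$. Hence $y$ has a duty in $\{i-1,i,i+1\}$, which means that $i\in I_y^+$. By~\eqref{eq:rings}, some $v\in C_u(a_i,1)$ has $e_v(s)\le a_{i-1}<x\le e_u(s)$.

\emph{Case 2: $z\ne y$.} Let $y'$ be the site after $y$ on a shortest path from $y$ to $z$ in $H$, and let $v$ be the user chosen at $y'$. Put $\ell=d(y,y')>0$ and $x'=d(y',s)$, so that $|x'-x|\le\ell$. Using the same $z$ in the definition of $\mu_{y'}(x')$, we get
\begin{align*}
e_v(s)&\le(x+\ell)+2\bigl(d_H(y,z)-\ell\bigr)+\eps\bigl(\dist(x,J_z)+\ell\bigr)\\
&=e_u(s)-(1-\eps)\ell<e_u(s).\qedhere
\end{align*}
\end{proof}

Removing the comparison of scores can only increase what users receive. Taking $\eps=1/16$, we see that every regular game \emph{without} expertise-filtering has a complete configuration with budgets $\g\delta+2\g^2+44\g$. The existence result of~\cite{HMV} for that setting required~\eqref{eq:old}.

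\subsection{Sufficient conditions for stability}

\begin{proposition}
\label{prop:stable}
For any calibration, every sequence of selfish moves is finite. If each user $u$ has a guide of size at most $\Delta_u$, then every equilibrium is complete, and fair dynamics converge within $np$ rounds.
\end{proposition}

Define the \emph{level} of $u$ as $\lambda_u(F)=\varphi_u(\rho_u(F))$, with $\varphi_u(\infty)=\infty$. It is her least score on a missing subject of $S_u$. Put $\lambda(F)=\min_u\lambda_u(F)$. Since $\varphi_u$ is strictly increasing, a move of $u$ is selfish exactly when it increases $\lambda_u$.

\begin{lemma}
\label{lem:mono}
If a change of strategy by $u$ leads from $F$ to $F'$, then for all $v\ne u$,
\[
\lambda_v(F')\ge\min\{\lambda_v(F),\lambda_u(F')\}.
\]
In particular, $\lambda$ never decreases under selfish moves.
\end{lemma}

\begin{proof}
Let $s\in S_v$ have score $e_v(s)$ below this minimum. In $F$, user $v$ receives $s$ along some path. If the path avoids $u$, it survives. Otherwise $s\in S_u$ and $e_u(s)\le e_v(s)<\lambda_u(F')$, so $u$ receives $s$ in $F'$. The part of the old path after $u$ is unchanged and carries $s$ on to $v$.
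\end{proof}

\begin{lemma}
\label{lem:progress}
Suppose that $v$ serves $s$ for $u$, and that $v=s$ or $e_v(s)<\lambda(F)$. If $u$ switches in $F$ to any strategy containing $v$, she receives $s$. In particular, by following a guide she receives every $s\in S_u$ with $e_u(s)\le\lambda(F)$.
\end{lemma}

\begin{proof}
The case $v=s$ is clear. Otherwise $v$ receives $s$ in $F$. All users on a path that brings $s$ to $v$ have score at most $e_v(s)<e_u(s)$. So the path avoids $u$, survives the switch, and can be extended by $(v,u)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
List the at most $np$ possible scores in increasing order. For each score $\theta$, count the users of level at most $\theta$. Suppose that $u$ makes a selfish move from level $\theta_0$. By Lemma~\ref{lem:mono}, no count with $\theta\le\theta_0$ increases, and the count for $\theta_0$ decreases. The vector of counts thus decreases lexicographically, so the dynamics are finite.

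Now assume that the guides fit in the budgets. If $\lambda(F)=\theta<\infty$, every user of level $\theta$ has a selfish move by Lemma~\ref{lem:progress}. Hence all equilibria are complete.

Consider a round that starts with $\lambda=\theta<\infty$. Every move leaves the mover above level $\theta$, and a user with no selfish move is already above it. By Lemma~\ref{lem:mono}, a user above $\theta$ stays above $\theta$. So $\lambda$ strictly increases in each round, and it is infinite after at most $np$ rounds.
\end{proof}

We can now state the main theorem.

\begin{theorem}
\label{th:main}
Consider a regular game with nearest-subject priority, in one of the following settings.
\begin{enumerate}
\item[(a)] Filtering is exact, and $g_u=\g\delta+2\g^2+\g\log(R_u/4r)$ if $R_u>4r$, while $g_u=\g\delta+\g^2$ otherwise.
\item[(b)] Filtering is exact, $d$ is induced by a norm on $\mathbb{R}^D$, and $g_u=\g\delta+\g^2+9^D$.
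\item[(c)] Filtering uses the calibration of Proposition~\ref{prop:calib} with $0<\eps\le1/16$, and $g_u=\g\delta+2\g^2+\g(\log(1/\eps)+40)$.
\end{enumerate}
Suppose that $\Delta_u\ge g_u$ for every user. Then, from any initial configuration, all selfish dynamics converge to an equilibrium where each user $u$ receives all of $S_u$. In particular, the price of anarchy is 1. Fair dynamics converge within $np$ rounds. Fair best response dynamics converge
\begin{itemize}
\item within $\ceil{L}$ rounds in setting (a);
\item within $1+\ceil{L/(j-1)}$ rounds in all three settings, if $\Delta_u\ge g_u+\g^j$ for all $u$ and some integer $j\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:exact}, \ref{prop:calib} and~\ref{prop:stable} give everything except the bounds for best responses.

Suppose that, throughout a round of best responses, each user has a strategy giving her a level above $b$. Then every mover ends above $b$, and every user who cannot move is above $b$. By Lemma~\ref{lem:mono} they all stay there, so the round ends with $\lambda>b$. Taking $b$ larger than all scores shows that if each user can always obtain her whole interest set during the round, the round ends in a complete configuration. Since each user can follow all producers within distance 2, we have $\lambda>2$ after the first round. If all radii equal 2, that round already ends in a complete configuration.

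\paragraph{Setting (a).}
We show by induction that $\lambda>b_t$ after $t$ rounds. This holds for $t=1$. During round $t\ge2$ we have $\lambda>b_{t-1}$. By $(*)$ and Lemma~\ref{lem:progress}, following $N_u$ gives $u$ all subjects of $S_u$ within distance $b_t$, and all of $S_u$ if $t>t_u$. This proves the induction step. If $L>1$, then $\ceil{L}\ge2$ and $t_u<\ceil{L}$ for every $u$. So the configuration is complete after $\ceil{L}$ rounds.

\paragraph{Spare connections.}
Suppose that $\lambda>b\ge2$, and put $b'=1+2^{j-1}(b-1)$. Let $u$ follow her guide together with $C_u(\min\{b',R_u\},j)$. We claim that she receives every $s\in S_u$ with $d(s_u,s)\le b'$.

If $e_u(s)\le\lambda$, this follows from Lemma~\ref{lem:progress}. Otherwise, she follows a user $v$ with
\[
d(s_v,s)\le\min\{R_u/4+1,\ b/2+3/4\}.
\]
Then $s\in S_v$ by Lemma~\ref{lem:base}(i), and
\[
e_v(s)\le\tfrac{17}{16}\cdot\tfrac78\,b<\lambda<e_u(s).
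\]
So Lemma~\ref{lem:progress} applies again, which proves the claim.

By induction, during round $t$ each user can obtain all her subjects within distance $1+2^{(j-1)(t-1)}$, and $\lambda$ exceeds this value when the round ends. For $t=1+\ceil{L/(j-1)}$, this distance exceeds all radii.
\end{proof}

The connections saved with respect to~\eqref{eq:old} can be spent on speed.

\begin{corollary}
\label{cor:fast}
In a regular game with exact filtering, budgets at least~\eqref{eq:old} and $L\ge2$, fair best response dynamics converge within $O(L\log\g/\log L)$ rounds, as well as within $\ceil{L}$ rounds.
\end{corollary}

\begin{proof}
The budgets are at least those of setting (a), which gives the second bound. After $t_0=\lceil\sqrt L\,\rceil+5$ rounds we have $\lambda>2^{t_0-1}$. From then on, users with $R_u\le2^{t_0-1}$ always receive their whole interest set. Every other user has
\[
\Delta_u-g_u\ge(\g^2-\g)(\log R_u-2)\ge\g^2(1+\sqrt L/2).
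\]
So the argument for spare connections applies with $j=2+\lfloor\log_\g(1+\sqrt L/2)\rfloor$. Here $j-1\ge\frac14\log_\g L$, and the total number of rounds is at most $t_0+1+\ceil{L/(j-1)}$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In all the examples of this section, $r=1$ and all users have the same radius $R\ge2$. Smoothness therefore holds automatically.

\subsection{Budget of attention}

\begin{proposition}
\label{prop:lowbudget}
For each of the following bounds, there is a regular game with common radius $R$ in which some user needs at least that many connections to receive her whole interest set, whatever the other users do.
\begin{enumerate}
\item[(i)] $(\g-1)\floor{\log\min\{R/r,1/\eps\}}$, under every $\eps$-calibration, for $R\ge2r$. For exact filtering, read $1/\eps=\infty$.
\item[(ii)] $\floor{(\g-1)/2}(\delta-1)$, under exact filtering, for $\g\ge5$, $\delta\ge2$ and $R\ge2r$.
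\item[(iii)] $\floor{(\g-1)/4}^2$, under exact filtering, for $\g\ge5$, $\delta\ge2$ and $R\ge3r$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each example, the user in question is the only one at a point $o$. We exhibit subjects of her interest set such that no single node can pass two of them to her.

(i) We use the standard star with exponentially growing edges. It has center $o$ and $\g-1$ leaves at distance $2^i$ from $o$, for each $1\le i\le\floor{\log\min\{R,1/\eps\}}$. Every leaf carries a producer and a user. Covering and sparsity are clear. A ball of radius $\rho$ with more than one point is contained in $B(o,\rho)$. That ball is covered by $B(o,\rho/2)$ and at most $\g-1$ leaves, so the metric is $\g$-doubling.

Let $s$ be a leaf at distance $2^i$ from $o$. A user at any other leaf is at distance at least $2^i+2>(1+\eps)2^i$ from $s$. So only the producer and the user at $s$ can pass $s$ to $o$.

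(ii) Let $m=\floor{(\g-1)/2}$ and $\eta=1/(2\delta)$. The space consists of the block $\{o\}$ and of blocks $T_j,T_j'$ for $1\le j\le m$, each a copy of $\{1,\dots,\delta-1\}$. Producers occupy the blocks $T_j$, and users occupy the blocks $T'_j$. The distances are
\begin{itemize}
\item $\eta|a-b|$ between $a$ and $b$ in the same block,
\item $1+\eta|a-b|$ between $a\in T_j$ and $b\in T_j'$,
\item $1+\eta/2$ between $o$ and a point of $T_j$,
\item 2 in all other cases.
\end{itemize}
This is a metric. Indeed, distances between blocks lie in $[1,2]$, blocks have diameter at most $1/2$, and the distance to a fixed point is 1-Lipschitz on each block.

A ball of radius less than 1 is isometric to a subset of the line, so four balls of half the radius cover it. For larger radii, one ball per block suffices, and there are $2m+1\le\g$ blocks. Each producer has its twin user at distance 1, and unit balls have at most $\delta$ points. So the game is regular. Only the producer $a\in T_j$ and its twin can pass $a$ to $o$.

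(iii) Let $m=\floor{(\g-1)/4}$ and $\eta_i=3^{i-m}/5$ for $1\le i\le m$. Take the shortest path metric of a graph made of $o$ and $m$ disjoint branches. Each branch has producers $t_i,c_i$ and users $v_i,w_i$ for $1\le i\le m$, with the following edges:
\begin{itemize}
\item $ot_i$, of length $2+2\eta_i$;
\item $c_it_h$ for $h\le i$, of length $1+\eta_i$;
\item $v_ic_i$ and $w_it_i$, of length 1;
\item all other pairs among the $c$'s, $v$'s and $w$'s of the branch, of length $3/2$.
\end{itemize}
Covering holds, and unit balls have at most two points.

We check doubling for a ball of radius $\rho$. If $\rho\ge3$, the whole space is covered by $o$ and one ball $B(c_m,3/2)$ per branch. If $\rho<3$ and the center is not $o$, the ball lies within one branch and $o$, so it has at most $4m+1\le\g$ points. If $\rho<3$ and the center is $o$, the ball consists of $o$ and the points $t_h$ with $h\le i$, where $i$ is the largest index with $2+2\eta_i\le\rho$, if there is one. It is then covered by $o$ and one ball $B(c_i,\rho/2)$ per branch.

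Now $d(o,t_h)=2+2\eta_h<5/2$. In the branch of $t_h$, a user $v_i$ with $i>h$ is at distance $2+\eta_i>2+2\eta_h$ from $t_h$. Apart from these users and $o$, $v_h$, $w_h$, every user is at distance at least $5/2$ from $t_h$. So only $t_h$, $v_h$ and $w_h$ can pass $t_h$ to $o$, who therefore needs $m^2$ connections.
\end{proof}

Together with Theorem~\ref{th:main}(a), this gives the worst-case budget $\Theta(\g\delta+\g^2+\g\log(R/r))$ for exact filtering, when $\g\ge5$, $\delta\ge2$ and $R\ge3r$. Part (i) also shows that in Theorem~\ref{th:main}(c) the coefficient of $\log(1/\eps)$ is within one of optimal.

\subsection{Convergence of dynamics}

\begin{proposition}
\label{prop:lowrounds}
Let $\g\ge432$, $\Delta\ge\g$ and $\ell\ge1$ be integers. Put $K=\lfloor(\g/2)^{1/3}\rfloor$ and $k=\ceil{\log_K(5\Delta+5)}$. There is a regular game with exact filtering, budgets $\Delta$ and radii $(2^\ell+2)r$, in which some fair best response dynamics are incomplete after any number of rounds smaller than $\floor{\ell/(k+1)}$.
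\end{proposition}

\begin{proof}
We place the users on a line and distort its metric, so that a subject cannot travel far along short links.

\paragraph{The metric.}
Note that $K\ge6$. Let
\[
\psi(x)=\max_{i\in\mathbb{Z},\,i\ge0}2^i\min\{1,x/K^i\}.
\]
This function is nondecreasing and subadditive, and it equals $2^i$ on $[K^i,K^{i+1}/2]$. Call the intervals $(K^i,2K^i]$, $i\ge0$, \emph{barriers}. Set $f(0)=0$, and for integers $x\ge1$ set
\[
f(x)=\begin{cases}\psi(x)+2&\text{if $x$ lies in a barrier,}\\ \psi(x)+1+x/(x+1)&\text{otherwise.}\end{cases}
\]
Put one user and one producer at each point of $\{1,\dots,M\}$, where $M=(\ell+1)K^\ell$, and let $d(x,y)=f(|x-y|)$. This is a metric, since it adds a number in $[1,2]$ to each nonzero distance of the metric $\psi(|x-y|)$. Covering holds, and unit balls are singletons.

A ball of radius $\rho\in[2^i,2^{i+1})$ lies in an interval of fewer than $2K^{i+1}$ integers. If $i\le2$, it has at most $2K^3\le\g$ points. If $i\ge3$, then $f(x)\le2+2^{i-2}\le\rho/2$ for all $x\le K^{i-2}$, so $2K^3$ balls of radius $\rho/2$ cover it. The game is thus regular.

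Call $|x-y|$ the \emph{span} of a link between positions $x$ and $y$. We use two facts.
\begin{itemize}
\item[(F1)] If $x\ge1$ is in no barrier, then $f(y)>f(x)$ for all $y>x$.
\item[(F2)] A path that carries a subject $s$ and uses only links of span at most $K^i$ stays in $[s-2K^i,s+2K^i]$.
\end{itemize}
Fact (F1) is immediate. For (F2), consider the first node $y$ outside that interval and its predecessor $y'$. Then $|y-s|\in(2K^i,3K^i]$ and $|y'-s|\in(K^i,2K^i]$. The function $\psi$ equals $2^i$ at both values, and only the second is in a barrier. So $d(y',s)>d(y,s)$, which the filter forbids.

\paragraph{The dynamics.}
Start with no links. In each round, the users act once each, in increasing order. A user who has a selfish move plays a best response with as few links as possible. We prove by induction on $t\le\floor{\ell/(k+1)}$ that, after $t$ rounds, all links into users $u\le M-tK^\ell$ have span at most $K^{t(k+1)}$.

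Assume this for some $t<\floor{\ell/(k+1)}$ and put $i=t(k+1)$, so that $i+k+1\le\ell$. Consider the turn of a user $u\le M-(t+1)K^\ell$ in the next round. For $1\le h\le\Delta+1$, let
\[
x_h=2K^{i+k}+5hK^i\in(2K^{i+k},3K^{i+k}].
\]
No $x_h$ lies in a barrier, and all the subjects $u+x_h$ belong to $S_u$.

By (F1), every intermediate user on a path bringing $u+x_h$ to $u$ lies in $(u,u+2x_h]\subseteq(u,M-tK^\ell]$. These users have not yet acted in this round, so their links have span at most $K^i$. By (F2), the node preceding $u$ on the path is within span $2K^i$ of $u+x_h$. The subjects $u+x_h$ are $5K^i$ apart, so each node that $u$ follows brings at most one of them. Whatever her strategy, $u$ therefore misses one of them, and $\rho_u\le f(x_{\Delta+1})$.

If $u$ does not move, her links still have span at most $K^i$. If she moves, then by minimality each of her links $(v,u)$ brings a subject $s$ with $d(u,s)<\rho_u\le f(x_{\Delta+1})$. The filter gives $d(v,s)\le d(u,s)$. By (F1), both $|u-s|$ and $|v-s|$ are less than $x_{\Delta+1}$. So the link has span at most $6K^{i+k}\le K^{i+k+1}$, which completes the induction.

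The same argument shows that user 1 misses a subject at the start of round $t+1$, for every $t<\floor{\ell/(k+1)}$.
\end{proof}

In this proposition, $k+1=O(\log\Delta/\log\g)$ and $L=\ell+O(1)$. For $\g\ge432$, equal radii and equal budgets $\Delta\ge2g_u$, it matches Theorem~\ref{th:main}(a) with $j=\lfloor\log_\g(\Delta/2)\rfloor$. The worst-case number of rounds is then $\Theta(1+L\log\g/\log\Delta)$. Likewise, for fixed $\g\ge432$ and $\delta$, the worst case with budget~\eqref{eq:old} is $\Theta(L/\log L)$, so Corollary~\ref{cor:fast} is tight.

\section{Concluding remarks}
\label{sec:conc}

In general doubling metrics, exact expertise-filtering requires a logarithmic budget. This cost comes from comparisons between users who are almost equally close to a subject. Once those comparisons are settled in a coordinated way, users share the scales among themselves and a constant budget suffices. They still choose their contacts selfishly.

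Our calibration is computed centrally from the users' centers. It would be useful to maintain it locally as users join and leave. We have shown that the terms $\g\delta$ and $\g^2$ and the number of rounds are optimal for exact filtering only, and calibration might reduce them further. Our lower bound on the number of rounds also uses an adversarial order of moves, so a random order may be faster. Finally, like those of~\cite{HMV}, our convergence results for metric games rely on nearest-subject priority. We leave open whether a comparable guarantee holds for additive utilities.

\end{document}
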